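# LOCAL MINIMAX BOUNDS FOR CONDITIONAL COPULAS AND FIRST-ORDER GAINS OVER THE BERNSTEIN ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernstein smoothing lowers the variance of the kernel estimator of a conditional copula, but only in a second-order term. We determine how much any estimator can gain at first order. We work at one interior point, locally around a smooth copula with positive density. The margins are unknown and Lipschitz in the covariate, and the copula satisfies a quadratic Taylor bound in the covariate, uniformly in its arguments. We obtain the exact asymptotic minimax length of equal-tailed fixed-length confidence intervals, and the minimax mean squared error up to a factor 1.25.

For intervals, the classical Epanechnikov constant is optimal if and only if no covariance of the copula process with its value at the target point exceeds, in absolute value, the variance $\sigma^2$ at that point. Otherwise an estimator tuned to the central copula needs only a fraction $e<1$ of the observations. We prove the sharp bound $e\ge\sqrt{2\sigma}$ and show that $e$ can be arbitrarily small, even for analytic copulas.

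**Keywords**

Bernstein estimation, Conditional copula, Control variate, Local minimax risk.

## 1 Introduction

Let $(Y_1,Y_2)$ be a pair of responses and $X$ a real covariate with density $f_X$. Given $X=z$, the responses have distribution function $H_z$, continuous margins $F_{1z},F_{2z}$ and copula $C_z$. We fix $x$ and $u=(u_1,u_2)\in(0,1)^2$, and want to estimate $C_x(u)$ from $n$ independent observations $(Y_{1i},Y_{2i},X_i)$.

Take a bounded probability density $K$ with compact support and a bandwidth $h_n$. Let $H_{xh}$ be the empirical distribution function of the responses with weights $w_{ni}$ proportional to $K((X_i-x)/h_n)$, and let $F_{1xh},F_{2xh}$ be its margins. Gijbels et al (2011) and Veraverbeke et al (2011) studied
$$C_{xh}(v)=H_{xh}(F_{1xh}^{-1}(v_1),F_{2xh}^{-1}(v_2)).$$
Veraverbeke (2024) studied its Bernstein version
$$C_{xm}(u)=\sum_{i=0}^m\sum_{j=0}^m C_{xh}\Big(\frac im,\frac jm\Big)P_{m,i}(u_1)P_{m,j}(u_2),\qquad P_{m,i}(t)=\binom mi t^i(1-t)^{m-i}.$$
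The two estimators have the same leading variance. Remark 2 of the latter paper gives a variance reduction of relative order $m^{-1/2}$ for $C_{xm}$.

Our aim is to find the largest possible improvement of the leading term. The rate $n^{-2/5}$ cannot be improved, but its constant sometimes can, by an arbitrarily large factor. The reason is as follows. At a second point $v$, the difference of two estimators of $C_x(v)$ with different bandwidths has mean zero up to a smoothing bias. It can therefore serve as a control variate for the estimator at $u$. We determine when the variance saved outweighs the added bias, and we prove that no method gives asymptotically shorter intervals than finitely many such corrections.

Second-order gains from smoothing are known for copulas (Omelka et al (2009), Janssen et al (2012)) and for conditional distribution functions (Hansen (2004)). Cheng et al (2007) reduce variance by combining estimates at neighbouring covariate values, whereas we combine different copula arguments. For scalar regression, Fan (1993) showed that the local linear Epanechnikov estimator is asymptotically minimax among linear estimators and nearly so among all estimators. This supplies our benchmark.

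Our lower bound follows the method of hardest one-dimensional subfamilies of Donoho and Liu (1991) and Donoho (1994). See also Armstrong and Kolesár (2018), who treat confidence intervals and discuss adjustment for auxiliary variables. That theory concerns linear functionals. Here we carry it over to the conditional copula and analyse the resulting extremal problem. We know of no earlier exact pointwise constant for this functional.

## 2 Overview

Section 3 introduces an estimator with several kernels, its asymptotic representation and an efficiency $e(u)$. Section 4 gives the minimax bounds. Section 5 determines when $e(u)<1$ and how small it can be. Three lemmas are proved in Section 6.

We write $D^{(j)}$ and $D^{(i,j)}$ for the partial derivatives of a copula $D$. Constants $B,L>0$ and the density $f_X$ are fixed throughout.

**Conditions**

(F) $f_X$ is continuous and positive at $x$.

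(S) The copula $D$ is twice continuously differentiable on $(0,1)^2$, and
$$|D^{(i,j)}(v)|\le B\{v_i(1-v_i)v_j(1-v_j)\}^{-1/2},\qquad i,j=1,2.$$

(M) For $z,z'\in[x-1,x+1]$, each of $\|F_{1z}-F_{1z'}\|_\infty$, $\|F_{2z}-F_{2z'}\|_\infty$ and $\|C_z-C_{z'}\|_\infty$ is at most $B|z-z'|$.

(T) For some function $\dot C_x$ and all $|z-x|\le1$,
$$\|C_z-C_x-(z-x)\dot C_x\|_\infty\le L(z-x)^2 .$$

We always assume (F). We fix a *central copula* $C$ which satisfies (S) with a constant $B_0<B$ and whose density $c$ is positive on $(0,1)^2$. The class $\mathcal P_\varepsilon$ consists of the models in which (M) and (T) hold, $C_z$ satisfies (S) for $|z-x|\le1$, and $\|C_x-C\|_\infty\le\varepsilon$.

Fix $\alpha\in(0,1/2)$ and let $q=\Phi^{-1}(1-\alpha)$. For an estimator $T$, let $\ell(T,\varepsilon)$ be the smallest $\ell\ge0$ such that
$$P(T-C_x(u)>\ell)\le\alpha\quad\text{and}\quad P(T-C_x(u)<-\ell)\le\alpha\qquad\text{for all }P\in\mathcal P_\varepsilon .$$
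Thus $T\pm\ell(T,\varepsilon)$ is an equal-tailed confidence interval of level $1-2\alpha$. We also put
$$R(T,\varepsilon)=\sup_{P\in\mathcal P_\varepsilon}E(T-C_x(u))^2 .$$

**Remark 1**

Condition (T) is a Taylor condition of the type used by Fan (1993). It holds when the second derivative of $C_z(v)$ in $z$ is bounded by $2L$, so it is a quantitative form of condition (R) of Veraverbeke (2024). Condition (S) holds, for some constant, under the bounded third derivatives assumed in that paper. It also holds for normal and Clayton copulas (Omelka et al (2009), formula (9) and Appendix D).

## 3 Asymptotic representation for an estimator with several kernels

For $v\in(0,1)^2$ define the influence function
$$\xi_v^D(y)=I(y_1\le v_1,y_2\le v_2)-D(v)-\sum_{j=1}^2D^{(j)}(v)\{I(y_j\le v_j)-v_j\},$$
and let $\xi_v=\xi_v^C$. Let $\mathcal H$ be the Hilbert space of functions in $L_2(C)$ with mean zero, with norm $\|\cdot\|$. Put
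$$\Gamma(v,v')=\langle\xi_v,\xi_{v'}\rangle,\qquad\sigma(v)=\|\xi_v\|,\qquad\kappa(u)=\sup_v\frac{|\Gamma(u,v)|}{\sigma^2(u)} .$$
With $a_j=C^{(j)}(v)\in[0,1]$, the function $\xi_v$ takes, up to a common constant, the values $0,-a_1,-a_2,1-a_1-a_2$ on four rectangles of positive probability. These values are not all equal, and any two differ by at most 1. Hence
$$0<\sigma(v)\le\tfrac12,\qquad 1\le\kappa(u)\le\frac1{2\sigma(u)} .\tag{1}$$

A *family* $k=(k_v)_{v\in(0,1)^2}$ consists of bounded measurable functions on $\mathbb R$ with compact support, of which only finitely many are nonzero. It is a *system* if $\int k_u=1$ and $\int k_v=0$ for $v\ne u$. Define
$$\beta(k)=\sum_v\int t^2|k_v(t)|\,dt,\qquad\nu(k)=\int\Big\|\sum_vk_v(t)\xi_v\Big\|^2dt,$$
$$e(u)=\frac{5^{3/2}}{3\sigma^2(u)}\ \inf\{\beta(k)^{1/2}\nu(k):k\text{ is a system}\}.\tag{2}$$
By convexity, replacing each $k_v$ by its even part increases neither $\beta$ nor $\nu$. So even systems suffice in (2).

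The Epanechnikov kernel $K_0(t)=\frac34(1-t^2)_+$, used at $u$ alone, has $\beta=1/5$ and $\nu=3\sigma^2(u)/5$. Therefore $e(u)\le1$.

We will repeatedly use
$$\min_{\gamma>0}(A_1\gamma^2+A_2\gamma^{-1/2})=\min_{\gamma>0}(A_1\gamma^4+A_2\gamma^{-1})=5(A_1A_2^4/256)^{1/5}.\tag{3}$$
If $\int\tilde K=1$, then for every $\gamma>0$,
$$1\le\gamma^2\int t^2|\tilde K|+\int|\tilde K|(1-\gamma^2t^2)_+\le\gamma^2\int t^2|\tilde K|+\Big(\frac{16}{15\gamma}\int\tilde K^2\Big)^{1/2}.$$
With (3) this gives the classical inequality
$$\Big(\int t^2|\tilde K|\Big)^{1/2}\int\tilde K^2\ge3\cdot5^{-3/2}.\tag{4}$$
For a system $k$, take $\tilde K=\sum_vk_v\Gamma(u,v)/\sigma^2(u)$. Then $\int\tilde K=1$ and $\int t^2|\tilde K|\le\kappa(u)\beta(k)$. The Cauchy-Schwarz inequality gives $\sigma^2(u)\int\tilde K^2\le\nu(k)$. Hence (4) implies
$$\kappa(u)^{-1/2}\le e(u)\le1.\tag{5}$$

We now attach an estimator to an even system $k$. Let
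$$h_n=\gamma n^{-1/5},\qquad b_n=n^{-5/12},\qquad z_j=x+jb_n\quad(j\in\mathbb Z).$$
Cell $j$ is the interval $[z_j-b_n/2,z_j+b_n/2)$. Let $\widehat C_j$ be the ordinary empirical copula of the $N_j$ observations with covariate in cell $j$, with $\widehat C_j=0$ if $N_j=0$. Define
$$T_n(k)=\sum_j\sum_vp_{jv}\widehat C_j(v),\qquad p_{jv}=\int_{(j-1/2)b_n/h_n}^{(j+1/2)b_n/h_n}k_v(t)\,dt .$$
The cells are so narrow that variation of the margins within a cell is negligible. To linearize in each cell we use a version of the representation of Stute (1984).

**Lemma 1**

*Let $V_i$ be finitely many independent random vectors whose distribution functions are copulas. Let $0\le w_i\le1/N$, with $\sum w_i=1$ and $N\ge2$. Let $G$ be the weighted empirical distribution function, with margins $G_1,G_2$. Suppose that $D$ satisfies (S) and $\|EG-D\|_\infty\le\rho$. Then, for $v$ in a compact set $Q\subset(0,1)^2$,*
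$$G(G_1^{-1}(v_1),G_2^{-1}(v_2))=D(v)+\sum_iw_i\{\xi_v^D(V_i)-E\xi_v^D(V_i)\}+r(v),$$
*where $(Er(v)^2)^{1/2}\le A\{\rho+(\log N/N)^{3/4}\}$ and $A$ depends only on $Q$ and $B$.*

Copulas are 1-Lipschitz in each argument. So, for distribution functions $H,H'$ with continuous margins $F_j,F_j'$ and copulas $D,D'$,
$$\big|\,\|H-H'\|_\infty-\|D-D'\|_\infty\big|\le\|F_1-F_1'\|_\infty+\|F_2-F_2'\|_\infty .\tag{6}$$

All estimates in the rest of this derivation are uniform over $\mathcal P_\varepsilon$. Only cells within distance $O(h_n)$ of $x$ enter $T_n(k)$. By (F) and Bernstein's inequality, their counts all satisfy $N_j=nb_nf_X(x)(1+o(1))$, outside an event of probability $O(n^{-2})$. Since $T_n(k)$ is bounded, this event is negligible for both criteria. We exclude it and condition on the cell memberships of the observations.

The responses in cell $j$ are then a sample from a mixture of the $H_z$ over that cell. By (M) and (6), the copula of this mixture is within $5Bb_n$ of $C_{z_j}$. Transforming the responses by the margins of the mixture almost surely preserves their ranks. Hence Lemma 1 applies with $D=C_{z_j}$, and it gives
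$$T_n(k)-C_x(u)=M_n+W_n+r_n .\tag{7}$$

The bias is $M_n=\sum_{j,v}p_{jv}C_{z_j}(v)-C_x(u)$. We have $\sum_jp_{jv}=I(v=u)$ and, by evenness, $\sum_jjp_{jv}=0$. So (T) gives
$$|M_n|\le L\sum_{j,v}|p_{jv}|(jb_n)^2=Lh_n^2\{\beta(k)+o(1)\}.\tag{8}$$
Since $\sum_{j,v}|p_{jv}|$ is bounded, the remainder satisfies
$$(Er_n^2)^{1/2}=O\big(n^{-5/12}+n^{-7/16}(\log n)^{3/4}\big)=o(n^{-2/5}).\tag{9}$$

The term $W_n$ is a sum of independent centred variables, each bounded by $O(1/(nh_n))$. To find its variance, note that $\|C_{z_j}-C\|_\infty\le\varepsilon+o(1)$. Comparing derivatives with difference quotients and using (S), we see that the gradients of $C_{z_j}$ and $C$ differ by $O(\sqrt\varepsilon)+o(1)$ at the finitely many points used by $k$. The covariances of the influence functions in each cell are therefore $\Gamma(v,v')+O(\sqrt\varepsilon)+o(1)$.

The cell averages of $k_v$ converge to $k_v$ in $L_2$, so $\sum_jp_{jv}p_{jv'}=(b_n/h_n)\{\int k_vk_{v'}+o(1)\}$. It follows that
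$$\operatorname{Var}W_n=\frac{\nu(k)+O(\sqrt\varepsilon)+o(1)}{nh_nf_X(x)},\tag{10}$$
where the constant in $O(\sqrt\varepsilon)$ depends only on $k$ and $B$.

The lower bound needs two more lemmas. Let $\mathcal D$ be the dense subspace of $\mathcal H$ formed by the smooth functions with compact support in $(0,1)^2$. Put
$$|g|_*=\sup_v|\langle g,\xi_v\rangle|\le\tfrac12\|g\|,\qquad J_*=\frac{16}{15\,\sigma^2(u)e(u)} .$$

**Lemma 2**

*For every $\delta>0$ there are $\eta>0$ and a smooth, compactly supported map $t\mapsto s_t$ from $\mathbb R$ into a finite-dimensional subspace of $\mathcal D$ such that:*

*(i) $\langle s_0,\xi_u\rangle\ge1-\delta$ and $\int\|s_t\|^2dt\le J_*+\delta$;*

*(ii) $s_t=s_0$ for $|t|\le3\eta$, and $|s_t-s_0|_*\le t^2-\eta^2$ for $|t|>3\eta$.*

**Lemma 3**

*Let $g$ range over a fixed finite-dimensional subspace of $\mathcal D$. For small $\|g\|$, the function $c(1+g)$ is a probability density. Its copula $C[g]$ satisfies (S), and*
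$$\sup_v|C[g](v)-C(v)-\langle g,\xi_v\rangle|=O(\|g\|^2).$$

## 4 Asymptotic minimax bounds

The constants corresponding to the single kernel $K_0$, with optimal bandwidth, are
$$\ell_0=L^{1/5}\Big(\frac{15q^2\sigma^2(u)}{16f_X(x)}\Big)^{2/5},\qquad R_0=\frac{L^{2/5}}5\Big(\frac{15\sigma^2(u)}{4f_X(x)}\Big)^{4/5}.$$

**Theorem 1**

*Let $f_X$, $C$ and $\mathcal P_\varepsilon$ be as in Section 2.*

*(i) For every $\varepsilon>0$ and every sequence of estimators $T_n$,*
$$\liminf n^{2/5}\ell(T_n,\varepsilon)\ge e(u)^{2/5}\ell_0,\qquad\liminf n^{4/5}R(T_n,\varepsilon)\ge0.8\,e(u)^{4/5}R_0 .$$

*(ii) For every $\delta>0$ there are $\varepsilon>0$ and an even system $k$ such that, with a suitable $\gamma$ for each criterion,*
$$\limsup n^{2/5}\ell(T_n(k),\varepsilon)\le e(u)^{2/5}\ell_0+\delta,\qquad\limsup n^{4/5}R(T_n(k),\varepsilon)\le e(u)^{4/5}R_0+\delta .$$

*(iii) Let $K$ be any kernel as in Section 1, and let $n^{1/5}h_n\to\gamma\in(0,\infty)$ and $m/\log n\to\infty$. For every $\varepsilon>0$,*
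$$\liminf n^{2/5}\ell(C_{xm}(u),\varepsilon)\ge\ell_0,\qquad\liminf n^{4/5}R(C_{xm}(u),\varepsilon)\ge R_0 .$$
*The same bounds hold for $C_{xh}(u)$.*

**Proof**

(i) Fix $\delta\in(0,1)$ and take $s$ from Lemma 2. Put $h_n=\gamma n^{-1/5}$ and $A_n=Lh_n^2$. For $|\theta|\le1$, let $P_\theta$ be the model in which the responses, given $X=z$, have density
$$c(y)\{1+\theta A_ns_t(y)\},\qquad t=(z-x)/h_n .$$

We check that $P_\theta\in\mathcal P_\varepsilon$ for large $n$. Lemma 3 gives (S) and $\|C_x-C\|_\infty=O(A_n)$. We have $\|H_z-H_{z'}\|_\infty=O(h_n)|z-z'|$, so (M) follows from (6). If $|t|\le3\eta$, then $C_z=C_x$. If $|t|>3\eta$, then Lemmas 2 and 3 give
$$\|C_z-C_x\|_\infty\le A_n(t^2-\eta^2)+O(A_n^2)\le L(z-x)^2 .$$
Thus (T) holds with $\dot C_x=0$. The target under $P_\theta$ is
$$C_x(u)=C(u)+\theta A_n\langle s_0,\xi_u\rangle+O(A_n^2).\tag{11}$$

Under $P_0$ the variables $Z_{ni}=A_ns_{(X_i-x)/h_n}(Y_{1i},Y_{2i})$ are independent, centred and uniformly $O(A_n)$. Moreover
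$$\sum_iEZ_{ni}^2\to J:=L^2\gamma^5f_X(x)\int\|s_t\|^2dt .$$
So the log likelihood ratio of $P_\theta$ to $P_0$ is $\theta\sum_iZ_{ni}-\theta^2J/2+o_P(1)$, and $\sum_iZ_{ni}\xrightarrow{d}N(0,J)$. The experiments therefore converge to that of one observation from $N(\theta,1/J)$.

Choose $\gamma^5=q^2/\{L^2f_X(x)(J_*+2\delta)\}$, so that $J<q^2$. The smallest sum of error probabilities for testing $P_{-1}$ against $P_1$ tends to $2\Phi(-\sqrt J)>2\alpha$. If $\ell(T_n,\varepsilon)$ were less than half the distance between the two targets, comparing $T_n$ with their midpoint would give a test with both errors at most $\alpha$. By (11),
$$\liminf n^{2/5}\ell(T_n,\varepsilon)\ge(1-\delta)L\gamma^2 .$$
As $\delta\to0$, the right-hand side tends to $e(u)^{2/5}\ell_0$.

For the squared error, replace $q^2$ by 4 in the choice of $\gamma$, so that $J<4$. The minimax squared error for $\theta\in[-1,1]$ in the model $N(\theta,1/J)$ is at least $0.8/(1+J)$ (Donoho et al (1990)). By the asymptotic minimax theorem (Le Cam (1972)), the minimax risk in the limit experiment bounds the lower limit of the minimax risks from below. With (11), we get
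$$\liminf n^{4/5}R(T_n,\varepsilon)\ge0.8(1-\delta)^2L^2\gamma^4/5 .$$
As $\delta\to0$, this tends to $0.8\,e(u)^{4/5}R_0$.

(ii) By (5), $\nu(k)>0$. For small $\varepsilon$, the Berry-Esseen inequality and (10) show that $W_n$ is asymptotically normal, uniformly over $\mathcal P_\varepsilon$. By (7)-(10), the two upper limits are at most
$$L\beta(k)\gamma^2+q\Big(\frac{\nu(k)}{\gamma f_X(x)}\Big)^{1/2}\qquad\text{and}\qquad L^2\beta(k)^2\gamma^4+\frac{\nu(k)}{\gamma f_X(x)},\tag{12}$$
up to terms $O(\sqrt\varepsilon)$. By (3), the minima of (12) over $\gamma$ are $e_k^{2/5}\ell_0$ and $e_k^{4/5}R_0$, where
$$e_k=5^{3/2}\beta(k)^{1/2}\nu(k)/(3\sigma^2(u)).$$
Choose $k$ with $e_k$ close to $e(u)$, and then choose $\varepsilon$ small.

(iii) Take a smooth function $\varphi$ with compact support in $(0,1)^2$ and $0\le\varphi\le\varphi(u)=1$. Take a smooth $\omega$ with $0\le\omega(z)\le(z-x)^2$ and with equality on the right near $x$. By cutting $\omega$ off close to $x$, we can make $\omega$ and $\omega'$ as small as we wish. Since $c$ is bounded away from zero on the support of $\varphi$, the two models with uniform margins and copulas
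$$C_z=C\pm L\omega(z)\varphi$$
then belong to $\mathcal P_\varepsilon$. Both have target $C(u)$.

Write $\mu_2(K)=\int t^2K(t)\,dt$. The weights satisfy $\max_i w_{ni}=O_P(1/(nh_n))$ and
$$nh_n\sum_iw_{ni}^2\xrightarrow{P}\frac{\int K^2}{f_X(x)},\qquad\bar\omega:=\sum_iw_{ni}\omega(X_i)=h_n^2\{\mu_2(K)+o_P(1)\}.$$
Condition on the covariates. Apply Lemma 1 with $D=C\pm L\bar\omega\varphi$ and $\rho=0$, on a closed square $Q\subset(0,1)^2$ centred at $u$.

The value $C_{xm}(u)$ is the average of $C_{xh}(v)$ when $v$ is a pair of independent binomial proportions with mean $u$. By Hoeffding's inequality, conditioning $v$ on lying in $Q$ changes this average by $o(1/n)$. We average the three terms of Lemma 1 under this conditional law.

- The average of $D(v)$ is $C(u)+d_n\pm Lh_n^2\{\mu_2(K)+o_P(1)\}$. Here $d_n$ is nonrandom and the same for both signs.
- In the linear term, replacing $\xi_v^D$ by $\xi_u$ causes an error with conditional variance $O(|v-u|+h_n^2)\sum_iw_{ni}^2$. The average of $|v-u|$ tends to zero, so the averaged error is $o_P(n^{-2/5})$.
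- The average of $r(v)$ is $o_P(n^{-2/5})$.

The central limit theorem now gives
$$n^{2/5}\{C_{xm}(u)-C(u)-d_n\}\xrightarrow{d}N\Big(\pm L\gamma^2\mu_2(K),\ \frac{\sigma^2(u)\int K^2}{\gamma f_X(x)}\Big).$$
For each $n$, use the model whose sign agrees with that of $d_n$. By convergence of quantiles and Fatou's lemma, the two lower limits are at least the expressions (12) for the system with the single kernel $k_u=K$. For this system $e_k\ge1$, by (4). For $C_{xh}(u)$ the proof is the same, without the averaging. ∎

**Remark 2**

Under both criteria, $e(u)$ and $n$ enter only through $e(u)/n$. So the Bernstein estimator needs asymptotically at least $1/e(u)$ times as many observations as the estimators in (ii), as $\delta\to0$. For bandwidths of order $n^{-1/5}$, part (iii) covers every order $m$ allowed in Veraverbeke (2024).

The system $k$ and the constant $\gamma$ are tuned to $C$, $L$ and $f_X(x)$, as is the optimal bandwidth behind $\ell_0$ and $R_0$. We do not study their selection from the data.

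## 5 Size of the first-order gain

The first result characterizes the points where there is a gain and gives its largest possible size.

**Theorem 2**

*(i) For every central copula and every $u\in(0,1)^2$,*
$$\sqrt{2\sigma(u)}\le\kappa(u)^{-1/2}\le e(u)\le1 .$$

*(ii) We have $e(u)=1$ if and only if $|\Gamma(u,v)|\le\Gamma(u,u)$ for all $v$.*

*(iii) Let $u=(\frac12,\frac12)$ and $\tau\in(0,1)$. There is a sequence of copulas, with densities positive and analytic on $[0,1]^2$, along which*
$$2\sigma(u)\to\tau\qquad\text{and}\qquad e(u)\to\sqrt\tau .$$
*So the lower bound in (i) is sharp, and the infimum of $e(u)$ over such copulas is zero.*

**Proof**

(i) This follows from (1) and (5).

(ii) If $\kappa(u)=1$, then $e(u)=1$ by (i). Conversely, suppose that $|\Gamma(u,v)|>\sigma^2(u)$ for some $v$. For $0<\eta<1$, let
$$W(t)=\tfrac12I(|t|\le1)-\tfrac1{2\eta}I(|t|\le\eta).$$
Then
$$\int W=0,\qquad\int t^2|W|\le\frac{1+\eta^2}3,\qquad\int K_0W=-\frac{1-\eta^2}4 .$$
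Use the system $k_u=K_0$, $k_v=\lambda W$, where $\lambda$ has the sign of $\Gamma(u,v)$. Expanding $\beta^{1/2}\nu$ gives
$$e(u)\le1+\frac56|\lambda|\Big\{1+\eta^2-(1-\eta^2)\frac{|\Gamma(u,v)|}{\sigma^2(u)}\Big\}+O(\lambda^2).$$
Fix $\eta$ so small that the expression in braces is negative. Then small $|\lambda|$ gives $e(u)<1$.

(iii) Let $\tanh t_0=\tau$. For large $\lambda$ put
$$p_\lambda(t)=\tanh\{\lambda(\tfrac12-t)-t_0\},\qquad\bar p_\lambda=\int_0^1p_\lambda,\qquad\psi=\frac{p_\lambda-\bar p_\lambda}{1+|\bar p_\lambda|},\qquad\Psi(t)=\int_0^t\psi .$$
Then $|\psi|<1$ and $\Psi(1)=0$. Therefore
$$C(v)=v_1v_2+\Psi(v_1)\Psi(v_2)$$
is a copula with the positive analytic density $1+\psi(v_1)\psi(v_2)$. It belongs to the class studied by Rodríguez-Lallena and Úbeda-Flores (2004). It is an equal mixture of two clusters, with independent coordinates in each.

As $\lambda\to\infty$, we have $\bar p_\lambda\to0$ and $\Psi(t)\to\min(t,1-t)$ uniformly. Hence $C(u)\to\frac12$. Let $v=(t_\lambda,t_\lambda)$ with $t_\lambda=\frac12+\lambda^{-1/2}$. Since $\psi(\frac12)\to-\tau$ and $\psi(t_\lambda)\to-1$,
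$$C^{(j)}(u)\to\frac{1-\tau}2,\qquad C^{(j)}(v)\to0,\qquad j=1,2 .$$
Every indicator in $\xi_u$ and $\xi_v$ agrees with $I(y_1\le\frac12)$ outside a set whose $C$-probability tends to zero. With $\zeta(y)=I(y_1\le\frac12)-\frac12$, we obtain
$$\|\xi_u-\tau\zeta\|\to0,\qquad\|\xi_v-\zeta\|\to0,\qquad\|\zeta\|=\tfrac12 .$$
In particular $2\sigma(u)\to\tau$.

Let $K_\eta(t)=K_0(t/\eta)/\eta$, and use the system $k_u=K_\eta$, $k_v=\tau(K_0-K_\eta)$. Then $\beta(k)\le(\tau+2\eta^2)/5$. Also
$$k_u\xi_u+k_v\xi_v=\tau K_0\xi_v+K_\eta(\xi_u-\tau\xi_v),$$
so $\nu(k)\to\frac35\cdot\frac{\tau^2}4$ for fixed $\eta$. Hence $\limsup e(u)\le(\tau+2\eta^2)^{1/2}$. Let $\eta\to0$ and use (i). ∎

For example, with $\tau=1/4$ and large $\lambda$, the Bernstein estimator needs at least about twice as many observations as necessary. These copulas have bounded third derivatives, as required in Veraverbeke (2024).

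The next result gives a local criterion and applies it to classical families.

**Theorem 3**

*(i) For a central copula, $e(u)<1$ whenever, for $j=1$ or $j=2$,*
$$\Big|\frac{\partial}{\partial u_j}\sigma^2(u)\Big|>C^{(j)}(u)\{1-C^{(j)}(u)\}.\tag{13}$$

*(ii) We have $e(u_1,\frac12)<1$ for all sufficiently small $u_1>0$ if $C$ is a normal copula with $0<|\rho|<1$, a Clayton copula with $\theta>0$, or a Frank copula with $|\theta|\ge8$.*

*(iii) For the independence copula, $e(u)=1$ at every $u$.*

**Proof**

Write $a_j=C^{(j)}(u)$ and $\partial_1=\partial/\partial u_1$.

(i) Take $j=1$ and $v=(u_1+\delta,u_2)$. Up to a term that is uniformly $O(\delta)$, the difference $\xi_v-\xi_u$ equals $\pm\{I(y_2\le u_2)-a_1\}$ when $y_1$ lies between $u_1$ and $v_1$, and is zero otherwise. So $\|\xi_v-\xi_u\|^2=|\delta|a_1(1-a_1)+o(\delta)$. Since $2\Gamma(u,v)=\sigma^2(u)+\sigma^2(v)-\|\xi_v-\xi_u\|^2$,
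$$2\{\Gamma(u,v)-\sigma^2(u)\}=\delta\,\partial_1\sigma^2(u)-|\delta|a_1(1-a_1)+o(\delta).$$
Under (13), this is positive for small $\delta$ of suitable sign. Apply Theorem 2(ii).

(ii) With $C=C(u)$,
$$\sigma^2(u)=C(1-C)+\sum_j\{a_j^2u_j(1-u_j)-2a_jC(1-u_j)\}+2a_1a_2(C-u_1u_2).$$
Differentiation gives
$$\Delta:=\tfrac12\{\partial_1\sigma^2(u)-a_1(1-a_1)\}=-a_1(1-a_1)a_2-C^{(1,1)}(u)r_1-c(u)r_2,\tag{14}$$
where
$$r_1=(1-u_1)(C-a_1u_1)-a_2(C-u_1u_2),\qquad r_2=(1-u_2)(C-a_2u_2)-a_1(C-u_1u_2).$$
It suffices to show $\Delta>0$. We fix $u_2=\frac12$ and let $u_1\to0$.

Put $\bar a=1-a_1$, and suppose first that
$$u_1\partial_1\bar a/\bar a\to\chi\in(0,\infty),\qquad a_2=o(\bar a),\qquad u_1c(u)=o(\bar a).\tag{15}$$
Since $\partial_1(u_1-C)=\bar a$, l'Hôpital's rule gives $u_1-C\sim u_1\bar a/(1+\chi)$. Hence $r_1\sim u_1\bar a\,\chi/(1+\chi)$. Also
$$r_2=u_2(u_1-C)+\bar a(C-u_1u_2)-a_2u_2(1-u_2)\le2u_1\bar a$$
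for small $u_1$. As $C^{(1,1)}=-\partial_1\bar a$, formula (14) gives
$$\Delta\ge\bar a^2\Big\{\frac{\chi^2}{1+\chi}+o(1)\Big\}>0 .$$

For the normal copula with $\rho>0$, put $u_1=\Phi(-y)$ and $s=(1-\rho^2)^{1/2}$. Then
$$\bar a=\Phi(-\rho y/s),\qquad a_2=\Phi(-y/s),\qquad c(u)=s^{-1}\exp\{-\rho^2y^2/(2s^2)\}.$$
Mills' ratio gives (15) with $\chi=\rho^2/s^2$. The reflection $y_2\mapsto1-y_2$ changes the sign of $\rho$ and sends $\xi_v$ to $-\xi_{(v_1,1-v_2)}$. It preserves $\kappa(u_1,\frac12)$, which settles the case $\rho<0$.

For the Clayton copula,
$$a_1=\{1+(2^\theta-1)u_1^\theta\}^{-1-1/\theta},\qquad a_2=O(u_1^{1+\theta}),\qquad c(u)=O(u_1^\theta).$$
So (15) holds with $\chi=\theta$.

The Frank copula is smooth on the closed square. Put $p=C^{(1)}(0,\frac12)$ and $c_0=c(0,\frac12)$. Then
$$a_2=c_0u_1+O(u_1^2),\qquad r_1=O(u_1^2),\qquad r_2=u_1\{p(1-p)-c_0/4\}+O(u_1^2).$$
By (14),
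$$\Delta=c_0u_1\{c_0/4-2p(1-p)\}+O(u_1^2).$$
Here $p(1-p)=1/\{4\cosh^2(\theta/4)\}$ and $c_0=\theta/\{2\sinh(\theta/2)\}$. The leading term is positive when $\theta\coth(\theta/4)>8$, and in particular when $|\theta|\ge8$.

(iii) Under independence, $\Gamma(u,v)=\prod_j\{\min(u_j,v_j)-u_jv_j\}$. This is nonnegative and largest at $v=u$. ∎

**Remark 3**

The thresholds $C^{(j)}(1-C^{(j)})$ in (13) are the coefficients in the variance gain $V_x$ of Veraverbeke (2024, Remark 2). They measure the kink of $\Gamma(u,\cdot)$ at $u$. Bernstein smoothing turns this kink into a second-order gain. When the slope of the variance exceeds it, a first-order gain is available.

The derivative terms in $\xi_v$ are essential for this. For a conditional distribution function the influence functions are centred indicators. Since $|\operatorname{Cov}(I_A,I_{A'})|\le\operatorname{Var}I_A$ for all events $A,A'$, the analogue of $\kappa$ then equals 1.

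Theorem 3 proves strict inequalities only, and the gains in those families may be small. Moreover, $e(u)$ refers to the uniform bound (T). Another way of measuring curvature in the covariate would change $\beta$, and hence $e(u)$.

## 6 Proofs of the lemmas

**Proof of Lemma 1**

The remainder is bounded by an absolute constant, so we may assume that $N$ is large. Fix $v\in Q$ and put $\delta=(\log N/N)^{1/2}$. Let $Z=G-EG$, $Z_j(t)=G_j(t)-t$ and $\hat v_j=G_j^{-1}(v_j)$.

Since $\sum w_i^2\le1/N$, Hoeffding's inequality gives $|Z_j(v_j\pm2\delta)|\le\delta$ outside an event of probability $O(N^{-2})$. In that case $|\hat v_j-v_j|\le2\delta$.

For $v'\in v+[-2\delta,2\delta]^2$, the increment $Z(v')-Z(v)$ is a sum of independent centred terms bounded by $2/N$, with total variance at most $4\delta/N$. By Bernstein's inequality, for a large absolute constant $A'$,
$$P(|Z(v')-Z(v)|>A'\delta^{3/2})\le2N^{-4}.$$
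Apply this on a grid of mesh at most $1/N$ with $O(N^2)$ points. As $G$ is monotone and $EG$ is a copula, the bound extends to the whole square at an additional cost $2/N$. The same argument applies to $Z_1$ and $Z_2$. So, outside an event of probability $O(N^{-2})$,
$$Z(\hat v)=Z(v)+O(\delta^{3/2}),\qquad Z_j(\hat v_j)=Z_j(v_j)+O(\delta^{3/2}).$$

There are almost surely no ties, so $|G_j(\hat v_j)-v_j|\le1/N$. Hence $\hat v_j-v_j=-Z_j(v_j)+O(\delta^{3/2})$. Taylor's formula and (S) give
$$G(\hat v)=D(\hat v)+Z(v)+O(\rho+\delta^{3/2})=D(v)+Z(v)-\sum_jD^{(j)}(v)Z_j(v_j)+O(\rho+\delta^{3/2}).$$
This is the stated expansion. The exceptional event contributes $O(N^{-2})$ to $Er(v)^2$. ∎

**Proof of Lemma 2**

For a family $k$, let $\bar k$ be the finitely supported function $v\mapsto\int k_v$. Let $\Xi k\in L_2(\mathbb R;\mathcal H)$ be the map $t\mapsto\sum_vk_v(t)\xi_v$. For a finitely supported function $\mu$ on $(0,1)^2$ and $y\in L_2(\mathbb R;\mathcal H)$, define
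$$\mathcal N(\mu,y)=\inf\{\beta(k)+J_*^{1/2}\|y+\Xi k\|_{L_2}:\ \bar k=\mu\}.$$
This is a finite seminorm. Let $1_v$ be the indicator of the point $v$. The rescaling $k(t)\mapsto k(t/\gamma)/\gamma$ multiplies $\beta$ by $\gamma^2$ and $\nu$ by $1/\gamma$. So (2), (3) and the definition of $J_*$ give $\mathcal N(1_u,0)=1$.

By the Hahn-Banach theorem there is a linear functional $\Lambda$ with $|\Lambda|\le\mathcal N$ and $\Lambda(1_u,0)=1$. Put $\varphi(v)=\Lambda(1_v,0)$. Taking $k=0$ shows that $|\Lambda(0,y)|\le J_*^{1/2}\|y\|_{L_2}$. Hence
$$\Lambda(0,y)=\int\langle g_t,y_t\rangle\,dt\qquad\text{for some }g\text{ with }\int\|g_t\|^2dt\le J_* .$$
Let $k$ have a single nonzero member $k_v$, the indicator of a bounded interval $A$. The inequality $|\Lambda(\bar k,-\Xi k)|\le\beta(k)$ reads
$$\Big|\int_A\{\varphi(v)-\langle g_t,\xi_v\rangle\}\,dt\Big|\le\int_At^2dt .\tag{16}$$
The norm bound and (16) remain valid for $(g_t+g_{-t})/2$. So we may assume that $g$ is even.

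For $\eta>0$ and $j\ge0$, let $\bar g_j$ be the average of $g_t$ over $[j\eta,(j+1)\eta]$. By (16), $|\varphi(v)-\langle\bar g_j,\xi_v\rangle|\le(j+1)^2\eta^2$ for all $v$. Since $\varphi(u)=1$ and $(j+1)^2+1<(j+2)^2-1$,
$$\langle\bar g_0,\xi_u\rangle>1-2\eta^2,\qquad|\bar g_j-\bar g_0|_*<\{(j+2)^2-1\}\eta^2 .\tag{17}$$
Jensen's inequality gives
$$6\eta\|\bar g_0\|^2+2\eta\sum_{j\ge0}\|\bar g_j\|^2\le J_*+6\int_0^\eta\|g_t\|^2dt<J_*+\delta\tag{18}$$
when $\eta$ is small. Fix such an $\eta$ with $2\eta^2\le\delta$.

As $|\bar g_0|_*$ is finite, (17) and (18) remain true if we replace $\bar g_j$ by zero for all large $j$. The inequalities are strict, so we can then replace the finitely many remaining $\bar g_j$ by sufficiently close elements of $\mathcal D$.

Define $\bar s_t=\bar g_0$ for $|t|<4\eta$, and $\bar s_t=\bar g_j$ for $(j+3)\eta\le|t|<(j+4)\eta$, $j\ge1$. The integral $\int\|\bar s_t\|^2dt$ is the left-hand side of (18). Let $s$ be the convolution of $\bar s$ with a smooth probability density on $[-\eta,\eta]$. Convolution does not increase the $L_2$ norm, and $s_t=\bar g_0$ for $|t|\le3\eta$. This gives (i) and the first part of (ii).

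For $|t|>3\eta$, the value $s_t$ is a convex combination of elements $\bar g_j$ with $(j+2)\eta\le|t|$. So (17) gives $|s_t-s_0|_*\le t^2-\eta^2$. ∎

**Proof of Lemma 3**

The functions $g$ have a common compact support in $(0,1)^2$, and all norms on their span are equivalent. In particular $c(1+g)$ is a density for small $\|g\|$. Its distribution function is $C+S$, where
$$S(y)=\int_0^{y_1}\int_0^{y_2}gc .$$
Its margins are $F_j(t)=t+S_j(t)$, with $S_1(t)=S(t,1)$ and $S_2(t)=S(1,t)$. Integration by parts gives
$$S^{(1)}(y)=g(y)C^{(1)}(y)-\int_0^{y_2}g^{(2)}(y_1,t)C^{(1)}(y_1,t)\,dt,$$
and similarly for $S^{(2)}$. So $S$, $S_1$ and $S_2$ are twice continuously differentiable, and their derivatives of orders 0, 1 and 2 are uniformly $O(\|g\|)$. Since $g$ has mean zero, $S_1$ and $S_2$ vanish on fixed neighbourhoods of 0 and 1.

Put $y_j=F_j^{-1}(v_j)$, regarded as a function of $v_j$. Uniformly in $v_j$,
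$$y_j=v_j-S_j(v_j)+O(\|g\|^2),\qquad y_j'=1+O(\|g\|),\qquad y_j''=O(\|g\|).$$
As $y_j=v_j$ near 0 and 1, we also have
$$|y_j-v_j|=O(\|g\|)\,v_j(1-v_j).\tag{19}$$

Now $C[g](v)=C(y)+S(y)$. The chain rule gives
$$C[g]^{(i,j)}(v)=C^{(i,j)}(y)\{1+O(\|g\|)\}+O(\|g\|).$$
With (19) and $B_0<B$, this proves (S) for small $\|g\|$.

Finally, by (19) and (S), the second-order Taylor remainder of $C$ between $v$ and $y$ is uniformly $O(\|g\|^2)$. So is $S(y)-S(v)$. Therefore
$$C[g](v)=C(v)+S(v)-\sum_jC^{(j)}(v)S_j(v_j)+O(\|g\|^2)=C(v)+\langle g,\xi_v\rangle+O(\|g\|^2).\qquad∎$$
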